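\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\lw}{\mathsf{w}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lp}{\mathsf{p}}
\newcommand{\lz}{\mathsf{0}}
\newcommand{\lo}{\mathsf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\begin{center}
{\LARGE \textbf{Greedy Single-Swap for Facility Location, $K$-Median and $K$-Means is PSPACE-Complete on the Line}}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Brauer \cite{Bra17b} proved that single-swap is tightly PLS-complete for unweighted metric facility location and discrete $K$-Means, using point sets of linear dimension.
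Consequently, the heuristic can take exponentially many steps, and its output is PSPACE-complete to compute.
We show that for the greedy pivot rule both consequences already hold in dimension one, where a global optimum can be found in polynomial time.
This covers unweighted facility location with uniform opening cost, unweighted $K$-Median (the swap phase of PAM), and weighted discrete $K$-Means.
\end{abstract}

\section{Introduction}

Single-swap improves a set of centres by exchanging one centre at a time.
Its local optima are constant factor approximations for facility location, $K$-Median and $K$-Means \cite{AGK04,KMN04}.
Its \emph{greedy} version, which always performs the best exchange, is the swap phase of the $K$-medoids algorithm PAM \cite{KR90}.
Brauer proved tight PLS-completeness of single-swap for facility location and $K$-Means, first with weights \cite{Bra17a} and then without \cite{Bra17b}.
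He also showed that his point sets need a dimension linear in their size, and he left the case of low dimension open.

The line is an unlikely place for hardness.
There, all three problems are solved by dynamic programming (see, e.g., \cite{HT91}), so they are not PLS-complete unless every PLS problem is easy.
Moreover, a centre interacts only with its two neighbours.
We show that greedy single-swap can nevertheless carry out any polynomial space computation on the line.

\begin{theorem}\label{thm:main}
Consider unweighted facility location with uniform opening cost, unweighted $K$-Median, or weighted discrete $K$-Means, on a set of distinct integers.
\begin{enumerate}
\item Given an instance, an initial solution and an interval, it is PSPACE-complete to decide whether greedy single-swap ends with a centre in the interval.
\item For infinitely many $n$ there is an instance with $n$ points and an initial solution from which greedy single-swap takes $2^{\Omega(n)}$ steps.
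\end{enumerate}
Both lower bounds hold no matter how ties are broken.
\end{theorem}

The dimension is the smallest possible.
In contrast to \cite{Bra17b}, the theorem concerns one pivot rule, and for $K$-Means it uses weights, as \cite{Bra17a} does.

The closest results in low dimension concern other heuristics.
Lloyd's method can take exponentially many steps in the plane \cite{Vat11}.
The Hartigan--Wong method can do so on the line, if the moves are chosen by an adversary \cite{MvR24}.
Both methods are known to solve PSPACE-complete problems when the dimension is unbounded \cite{RW16,MMRS24}.
We are not aware of an earlier PSPACE-hardness result for a clustering heuristic on the line, or of a superpolynomial lower bound for single-swap on the line.

Our instances consist of two chains of centres that face each other.
The last centre of each chain spells an exponentially long word, and the memory of the computation is the offset between the two words.
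We borrow two devices from work on valued constraints: small gains that fix the order of greedy moves \cite{CCKW20}, and a control signal that runs against the direction of decreasing scale \cite{KV26}.
Section~\ref{sec:words} constructs the two words, and Section~\ref{sec:abstract} turns them into an abstract cost function.
Sections~\ref{sec:fl} and~\ref{sec:km} realize this function by points on the line.

\section{Preliminaries and Notation}

Let $C\subset\mathbb{Z}$ be finite with positive integer weights $w$, all given in binary.
The instance is \emph{unweighted} if $w\equiv 1$.
Every point is both a client and a possible centre.
For $\emptyset\neq O\subseteq C$ and $q\in\{1,2\}$ let
\[ \phi_q(O)=\sum_{c\in C} w(c)\min_{o\in O}\abs{c-o}^q \ . \]
\textsc{Metric Uncapacitated Facility Location} (MUFL) with opening cost $\lambda$ minimizes $\phi_1(O)+\lambda\abs{O}$.
A neighbour of $O$ arises by opening a centre, closing a centre, or both.
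\textsc{$K$-Median} and \textsc{Discrete $K$-Means} (DKM) minimize $\phi_1$ and $\phi_2$, respectively, subject to $\abs{O}=K$.
Here a neighbour arises by exchanging one centre.

\emph{Greedy single-swap} moves to a cheapest neighbour as long as this lowers the cost.
We call the decision problem of Theorem~\ref{thm:main}, with ties broken lexicographically, the \emph{outcome problem}.
It is in PSPACE by simulation.
For hardness we only use the following result.

\begin{theorem}[\cite{SM73}]
Deciding the truth of a closed quantified Boolean formula in prenex form is PSPACE-complete.
\end{theorem}

We write $(t)_+=\max\{t,0\}$, and $[P]\in\{0,1\}$ for the truth value of $P$.
In an ordered alphabet, $a^+$ is the letter directly above $a$.

\section{Pulses and Cascades}\label{sec:words}

\subsection{A Counter Driven by Pulses}

A \emph{pulse instance} consists of integers $N\geq 3$, $0\leq j_0<N$ and $c_1,\dots,c_m\geq 2$ in binary.
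Let $g_i=c_1\cdots c_i$, and define words of \emph{weak} pulses $\lw$ and \emph{strong} pulses $\ls$ by
\[ P_0=\lw \ , \qquad P_i=P_{i-1}\,\ls^{\,g_i-1}\,P_{i-1} \ . \]
A counter $j$ starts at $j_0$ and reads $P_m$.
Every pulse increases $j$ by one, except that a weak pulse has no effect when $N$ divides $j$.
Let $J$ be the final value of $j$.

\begin{lemma}\label{lem:pulse}
From a closed quantified formula $F$ one can compute in polynomial time a pulse instance and an integer $J_0\geq 1$ such that $J=J_0-[F]$.
\end{lemma}

This process is a greedy subsequence test on two compressed words.
Lohrey \cite{Loh26} recently proved that such tests are PSPACE-complete in general.
We need words of the special form above, so we give a proof.
Encoding subset sums as positions in compressed words goes back to \cite{LL06,Loh11}.
Evaluating a formula by order-preserving maps is in the spirit of \cite{ABCDR09}.

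\begin{proof}
A \emph{test} $v$ acts on an integer $s\geq 0$ by $s\mapsto s+[s=v]$.
For a set $I$, let $\mathrm{up}(I)$ act by $s\mapsto s+[s\in I]$.
We first build programs $\Pi(F,j)$ with the effect
\[ s\mapsto s+b(F)+[s=j\text{ and }F] \ , \]
where $b(F)$ depends only on the quantifier prefix.
If $F$ has no quantifier, then $b(F)=0$, and the program is the test $j$ if $F$ is true and an idle step otherwise.
Else let $F_0,F_1$ arise by fixing the first variable, let $b=b(F_0)$, and set
\begin{align*}
\exists:\quad \Pi(F,j)&=\Pi(F_0,j)\ \Pi(F_1,j+b) \ , & b(F)&=2b \ ,\\
\forall:\quad \Pi(F,j)&=\mathrm{up}(\{s>j\})\ \Pi(F_0,j)\ \Pi(F_1,j+b+1)\ \mathrm{up}(\{s\leq j+2b\}) \ , & b(F)&=2b+1 \ .
\end{align*}
The first case is immediate.
In the second case, a value $s\neq j$ gains $2b$ from the subprograms and $1$ from exactly one $\mathrm{up}$.
The value $s=j$ enters the last step as $j+2b$ if $F_0$ is false, as $j+2b+1$ if only $F_0$ is true, and as $j+2b+2$ if both are true.
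This gives the claimed effect.

If $F$ has $d$ quantifiers, then $\Pi(F,0)$ takes $s=0$ to $b(F)+[F]\leq S:=2^d$, so $s\leq S$ throughout.
We may therefore replace an idle step by the test $S+1$.
We may also replace $\mathrm{up}(I)$ by the tests $S,S-1,\dots,0$, where those outside $I$ are made idle.
After padding, we have a list of tests $v_t$ whose length is a power of two.
The lengths of the subprograms depend only on the prefix, so $v_t$ is computable from $t$ in polynomial time.
Hence we can construct a circuit of NAND gates that computes $v_t$ from the bits of $t$.

Take Boolean variables $x_1,\dots,x_m$ in this order: a dummy $x_1$, two variables $x_g,x'_g$ for each gate $g$, and the bits of $t$ by increasing significance.
For a gate $g$ with inputs $x_a,x_b$ let
\[ \rho_g=x_a+x_b+2x_g-2-x'_g\in[-3,2] \ . \]
The equation $\rho_g=0$ has exactly one solution $(x_g,x'_g)$, and in it $x_g$ is the value of the gate.
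Let $v(x)$ be the number written on the output gates, and let $Q$ exceed $S$ and all values of $v(x)$.
Number the gates and put
\[ \ell(x)=a_1x_1+v(x)+Q\sum_g 4^g\rho_g=a_0+\sum_{i=1}^m a_ix_i \ , \qquad\text{where } a_1>S+\sum_{i\neq 1}\abs{a_i} \ . \]
If $\ell(x)\in[0,S]$, then $x_1=0$ and all $\rho_g$ vanish.
For each $t$ exactly one $x$ has the latter properties, and it satisfies $\ell(x)=v_t$.
Thus the tests $\ell(x)$, in the order of increasing $\sum_i 2^ix_i$, also take $0$ to $b(F)+[F]$.

By the choice of $a_1$, all numbers $d_i=a_i-\sum_{1\leq i'<i}a_{i'}$ with $i\geq 1$ are nonzero.
They are units modulo
\[ N=1+\Big(S+1+\sum_{i}\abs{a_i}\Big)\prod_i\abs{d_i} \ , \]
so we can choose $c_i\in[2,N+1]$ with $g_i\equiv d_i \pmod N$.
Let $j_0\equiv a_0$.
Counting from $0$, the weak pulses of $P_m$ are at the positions $\tau(x)=\sum_i A_ix_i$, in the order above, where $A_i=g_i+\sum_{i'<i}A_{i'}\equiv a_i$.
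Let $s$ be the number of pulses that have had no effect so far.
At position $\tau(x)$ the counter is $j_0+\tau(x)-s\equiv\ell(x)-s$.
Since $\abs{\ell(x)-s}<N$, this pulse acts on $s$ as the test $\ell(x)$.
The claim follows with $J_0=j_0+\abs{P_m}-b(F)$, which is positive because $P_m$ contains a strong pulse.
\end{proof}

\subsection{Generating the Words}

\begin{definition}
A \emph{cascade} is a sequence of ordered alphabets $\Sigma_0,\dots,\Sigma_T$, with $\abs{\Sigma_0}=1$ and $T$ even, and of substitutions $\sigma_t:\Sigma_{t-1}\to\Sigma_t^+$, called \emph{links}.
Each letter is either \emph{free} or \emph{blocking}.
For even $t$, the link is a \emph{copy} and changes nothing.
For odd $t$, it is one of the following.
\begin{itemize}
\item A \emph{merge} identifies two letters $a,a^+$ of the same kind.
\item An \emph{up-split} replaces the largest letter $a$ by two largest letters $a'<a''$, and $\sigma_t(a)=a'a''$.
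\item A \emph{down-split} replaces the smallest letter $a$ by two smallest letters $a'>a''$, and $\sigma_t(a)=a'a''$.
\item A \emph{rotation} makes the smallest of at least two letters the largest.
\end{itemize}
The letters of $\sigma_t(a)$ are the \emph{children} of $a$, and $a^*$ is the last of them.
Children have the kind of their parent, except that the letter $a'$ of a down-split is always free.
Let $W_0$ be the letter of $\Sigma_0$ and $W_t=\sigma_t(W_{t-1})$.
We require that no $W_t$ has two equal consecutive letters.
The \emph{output} is $W_T$.
\end{definition}

We call the direction of increasing $t$ \emph{downstream}.
The positions of the output correspond to the \emph{paths} $(a_0,\dots,a_T)$ in which each letter is a child of the previous one.
A split is \emph{pending} on a path if the path uses its letter $a'$.
To get the next path, replace $a'$ by $a''$ in the last pending split and continue with first children.
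This changes every letter from that split on.
The path of a given position can be computed in polynomial time from the lengths of the expansions of the letters.

\begin{lemma}\label{lem:cascades}
From a pulse instance one can compute the following cascades in polynomial time.
\begin{enumerate}
\item The \emph{driver} has only free letters, and its last alphabet is $\ls<\lw<\lp_1<\lp_2<\lp_3$.
Deleting the \emph{pauses} $\lp_i$ from its output gives $P_m$.
Its last two splits, the \emph{fast} splits, are $\lw\mapsto\lw\lp_1$ and $\ls\mapsto\ls\lp_3$.
\item The \emph{counter} has last alphabet $\#<\lz<\lo$, in which only $\#$ is free, and it never splits a free letter.
Its output is $b_0\#b_1\#b_2\cdots$, with more than $j_0+\abs{P_m}+1$ letters $b_j\in\{\lz,\lo\}$.
We have $b_j=\lz$ if and only if $N$ divides $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By rotating before and afterwards, we can split any letter in either direction and keep the order of the others.
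An up-split of $a$, followed by a down-split of its second child, gives
\begin{equation}\label{eq:triple}
a\mapsto a_1\,b\,a_2 \qquad\text{with } a_1<a_2<b \text{ and } b \text{ free.}
\end{equation}
In what follows, merging a letter into one that does not exist yet means giving it that name.

Let $Z$ be a free letter directly above $M$, or a new letter.
We can \emph{multiply} $M$ by $c$, that is, substitute $M\mapsto(MZ)^{c-1}M$, as follows.
Rename $M$ to $U$ and use \eqref{eq:triple} on $U$, always merging $b$ into $Z$ and calling $a_2$ again $U$.
Merging $a_1$ into $U$ gives $U\mapsto UZU$, and merging it into $M$ gives $U\mapsto MZU$.
Go through the binary digits of $c$ below the leading one, starting with the least significant.
For each, apply $U\mapsto MZU$ if the digit is $1$, and then apply $U\mapsto UZU$.
Finally merge $U$ into $M$.

For the driver, start with a free letter $\lw$.
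For $i=m,\dots,1$ use \eqref{eq:triple} and a merge to substitute $\lw\mapsto\lw M_i\lw$.
The order is now $\lw<M_1<\dots<M_m$.
For $i=m,\dots,1$ multiply $M_i$ by $c_i$ with $Z=\ls$, and if $i>1$ merge $M_i$ into $M_{i-1}$.
Call the remaining letter $M_1$ now $\lp_2$.
Each original $M_i$ has become $(\lp_2\ls)^{g_i-1}\lp_2$.
Add the up-split $\lw\mapsto\lw\lp_1$ and the down-split $\ls\mapsto\ls\lp_3$, and rotate.

For the counter, start with a blocking letter and multiply it by $\abs{P_m}+2$ with $Z=\#$.
Apply \eqref{eq:triple} to it with $a_1=\lz$ and $a_2=\lo$, and merge $b$ into $\#$.
Multiply $\lo$ by $N-1$, and rotate.

Only a merge can create equal consecutive letters, and each of our merges joins two letters that are nowhere adjacent in the current word.
\end{proof}

\section{An Abstract Cost Function}\label{sec:abstract}

We define a function $E$ on which greedy local search runs the two cascades against each other.
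Its terms are of the forms that clients on a line can produce.

\subsection{Construction of $E$}

\paragraph{Elements.}
There is a \emph{slider} for each alphabet of the two cascades, and a \emph{switch} between the two sliders of each rotation.
The slider \emph{of} a split is the one that has the letters $a',a''$.
Let $x$ be the last slider of the driver, and let $y^-,y$ be the last two sliders of the counter.

In a \emph{configuration}, each slider has a \emph{position} $(a,s)$.
Here $a$ is the letter it \emph{shows} and $s\in\{0,1\}$ is its \emph{status}, with $s=0$ if $a$ is free.
A switch is either closed or open.
An open switch shows the rotated letter and has a status in the same way.
The \emph{neighbours} of an element are the nearest sliders or open switches in its cascade.
A switch is \emph{correct} if it is open exactly when its upstream slider shows the rotated letter.
A cascade is \emph{consistent} if its sliders show a path and its switches are correct.
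A \emph{move} changes one element, and its \emph{gain} is the decrease of $E$.

\paragraph{Scales.}
Let $n$ be the number of elements and $r\geq 2$ the largest alphabet size.
From now on, $O(\cdot)$ hides factors polynomial in $r$, and $\Gamma$ is a sufficiently large constant power of $r$.
Number the elements $1,\dots,n$ in downstream order, counter first, and set
\[ \eps_e=\Gamma^{-10n-e} \ , \qquad \gamma=\Gamma^{-14n} \ . \]
Assign the \emph{priorities} $\delta_e\in\{\gamma\Gamma,\dots,\gamma\Gamma^n\}$ bijectively and increasingly to the following four groups, each in downstream order:
\begin{enumerate}
\item the elements of the driver before the slider of its first fast split,
\item the elements of the counter other than $y^-,y$,
\item the remaining elements of the driver,
\item $y^-$ and $y$.
\end{enumerate}
So $\eps$ decreases downstream and $\delta$ increases downstream.
Moreover, $\delta_e\leq\eps_{e'}/\Gamma$ and $\delta_e^2/\eps_e\leq\gamma/\Gamma$ for all $e,e'$.

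\paragraph{Displacements.}
The construction depends on integers $A,B$ with $3\leq A\leq 16$ and $10r\leq B=O(1)$, which we fix later.
A link has parameters $(\kappa,k)=(100r,8)$ if it is a copy, and $(\kappa,k)=(8,2)$ otherwise.
On its upstream alphabet, let $L$ be $0$ on the smallest letter, and let $L(a^+)=L(a)+k+\kappa$.
If the link merges $a$ and $a^+$, let $L(a^+)=L(a)+k$ instead.

Consider a slider whose incoming and outgoing links have parameters $(\kappa^-,k^-)$ and $(\kappa^+,k^+)$.
For a letter $b$, let $\Lambda(b)$ be the $L$-value of its smallest parent in the incoming link, and let $R(b)=L(b)$ in the outgoing link.
There are the following exceptions.
\begin{itemize}
\item A rotated letter has $R=-A$ in the upstream slider and $\Lambda=B$ in the downstream slider.
\item The first slider of a cascade has $\Lambda=k^-=0$.
\item The sliders $x$ and $y$ have $k^+=0$ and $R=0$, except that $R(\lo)=2$ in $y$.
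\end{itemize}
The \emph{displacement} of slider $e$ at position $(b,s)$ is
\[ u_e(b,s)=\eps_e\pi(b)+\delta_e s \ , \qquad\text{where } \pi(b)=\Lambda(b)+R(b)+\frac{k^-+k^+}{2} \ . \]
We also use this formula with $s=\frac12$.
The numbers $\pi(b)$ are integers of size $O(1)$, and the distance $\Delta_b=\eps_e(\pi(b^+)-\pi(b))$ between consecutive letters is at least $2\eps_e$.
An open switch $e$ has displacement $\delta_es$.

\paragraph{Terms.}
The function $E$ is the sum of one term for each slider, one for each link, and one that joins the cascades.

A slider $e$ with displacement $u$ contributes $h_e(u)$, where $h_e$ is any function with
\begin{equation}\label{eq:h}
\begin{split}
h_e(u_e(b,1))-h_e(u_e(b,0))&=\delta_e\pi(b)+O(\delta_e^2/\eps_e) \qquad\text{for blocking } b \ ,\\
h_e(u_e(b^+,0))-h_e(u_e(b,0))&=\Delta_b\,\frac{\pi(b)+\pi(b^+)}{2}+O(\delta_e) \ .
\end{split}
\end{equation}

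Consider a link from slider $e$ to slider $f$, with displacements $u$ and $v$.
A \emph{kink} of mass $M$ at $z$ is the function $M(u+v-z)_+$.
The link contributes $-G(u+v)$, where $G$ is the sum of the following kinks.
\begin{itemize}
\item Each letter $a$ of $e$ has a \emph{status kink} of mass $k$ at $u_e(a,\frac12)+u_f(a^*,\frac12)$.
\item Each pair $a,a^+$ that the link does not merge has a \emph{main kink} of mass $\kappa$ at $u_e(a,0)+\Delta_a/2$.
\end{itemize}
Since $v=O(\eps_e/\Gamma)$, the slope of $G$ while $e$ shows $a$ is $L(a)$ below the status kink of $a$, and $L(a)+k$ above it.

Suppose the link rotates $a$, and its switch $g$ is open with displacement $t$.
Then the link contributes instead
\begin{equation}\label{eq:open}
A\,(u-u_e(a,0))-2\eps_e+2t-2(u+t-z')_+-2(t+v-z'')_+-Bv \ ,
\end{equation}
where $z'=u_e(a,\frac12)+\delta_g/2$ and $z''=\delta_g/2+u_f(a,\frac12)$.

The joining term is $-G(u+v)$, where $u$ is the displacement of $y$ and $v$ is minus the displacement of $x$.
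Here $G$ consists of two kinks of mass $2$, at
\[ u_y(\lz,\tfrac12)-\frac{u_x(\ls,0)+u_x(\lw,0)}{2} \qquad\text{and}\qquad u_y(\lo,\tfrac12)-\frac{u_x(\lw,0)+u_x(\lp_1,0)}{2} \ . \]

Finally, we adjust one kink for each split $a\mapsto a'a''$.
Let $e$ be the slider of the split, and note that its outgoing link is a copy.
We say that $e$ is \emph{ready} if its downstream neighbour is at the highest position with letter $a'$.
With all other elements fixed, let $D_e$ be the least value of $E$ when $e$ shows $a''$, minus the least value when $e$ shows $a'$.
We shift the main kink between $a'$ and $a''$ so that $D_e=-\delta_e$ when $e$ is ready and its upstream neighbour is at $(a,0)$.
The next proof shows that the shift is less than a quarter of the distance between the two letters.

\subsection{Greedy Search on $E$ Runs the Counter}

For an element $e\neq y$ that shows a blocking letter $b$, the \emph{signal} $\chi_e$ is $1$ if its downstream neighbour is at or above the position $(b^*,1)$, and $0$ otherwise.
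Here $b^*=b$ if one of the two elements is a switch.
The signal $\chi_y$ is $1$ if $x$ shows $\ls$, or if $x$ shows $\lw$ and $y$ shows $\lo$, and $0$ otherwise.

\begin{lemma}\label{lem:local}
Fix all elements except $e$.
\begin{enumerate}
\item[(a)] Let $e$ be a slider whose upstream slider shows $a$, and let the switch between them, if any, be correct.
Then every position whose letter is not a child of $a$ costs at least $\eps_e$ more than the best position.
\item[(b)] Let $e$ be a switch with upstream slider $e'$.
Then each incorrect state costs at least $\eps_{e'}$ more than each correct state.
\item[(c)] Let $e$ be the slider of a split, and let its upstream neighbour show the letter that is split.
If $e$ is ready, then $\abs{D_e+\delta_e}\leq\delta_e/2$.
If the downstream neighbour shows $a''$, then $D_e\leq-\delta_e/2$.
Otherwise $D_e\geq\delta_e$.
\item[(d)] Let $e$ show a blocking letter that is a child of the letter of its upstream slider, if there is one, and let the switches at or next to $e$ be correct.
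If $e\neq y$, then status $\chi_e$ is cheaper than the other status, by an amount in $[\delta_e/2,8\delta_e]$.
The same holds for $y$ if $\chi_y=1$.
If $\chi_y=0$, then $y$ prefers the status of $y^-$, by at least $\delta_{y^-}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the upstream switch is open, read $B$ for $L(a)$.
Let $e$ move from $b$ to $b^+$.
Up to $O(\eps_e/\Gamma)$, its own term changes by $\Delta_b(\pi(b)+\pi(b^+))/2$.
The incoming link changes by $-\Delta_b(L(a)+\theta)$ with $\theta\in[0,k^-]$, and the outgoing link changes by $-\Delta_b(R(b)+R(b^+)+k^+)/2$.
So $E$ changes by
\begin{equation}\label{eq:step}
\Delta_b\left(\frac{\Lambda(b)+\Lambda(b^+)}{2}-L(a)+\eta\right)
\end{equation}
with $\abs{\eta}\leq k^-/2+O(1/\Gamma)$.

The value stated for the outgoing link needs a correction in three cases.
If that link is a rotation, then its true and its stated slope both lie in $[-16,10r]$, so $\abs{\eta}$ grows by at most $10r+16$.
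If $e\in\{x,y\}$, then $\abs{\eta}$ grows by at most $6$.
In these two cases $\kappa^-=100r$.
The third case is a shifted kink, where $\kappa^-=8$ and $k^-=2$.
If $b,b^+$ are the two children of $a$, then $\Lambda(b)=\Lambda(b^+)=L(a)$, so $\abs{D_e}\leq\Delta_b(1+O(1/\Gamma))$ before the shift.
The shift changes $D_e$ at rate $100r$.
Hence it is shorter than $\Delta_b/4$, and it changes $\eta$ by at most $1+O(1/\Gamma)$.

In all cases $\abs{\eta}\leq\kappa^-/2-1$.
The remaining part of the bracket in \eqref{eq:step} is at least $\kappa^-/2$ if $b^+$ lies above the children of $a$.
It is at most $-\kappa^-/2$ if $b$ lies below them.
So each step away from the children costs at least $\Delta_b\geq 2\eps_e$, and the statuses change this by only $O(\delta_e)$.

(b) Let $a$ be the rotated letter.
By \eqref{eq:open}, the cost of the closed state minus that of an open state is
\[ 2\eps_{e'}-(A-2)(u-u_{e'}(a,0))-G(u+v)+O(\eps_{e'}/\Gamma) \ . \]
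If $e'$ shows $a$, this is at least $\eps_{e'}$.
Otherwise $u-u_{e'}(a,0)\geq 100\eps_{e'}$, because the incoming link of $e'$ is a copy.
As $G\geq 0$ and $A\geq 3$, the difference is then at most $-\eps_{e'}$.

(c) The status of the upstream neighbour changes $D_e$ by $O(\delta_e/\Gamma)$, which gives the first claim.
Now let the downstream neighbour move up by some distance $d$.
Because of the main kink between $a'$ and $a''$, this favours the upper of the two letters by at least $100rd$.
Any two positions of that neighbour are at least $\Gamma\delta_e$ apart.
In an up-split, the positions of $a''$ lie above the ready position and all others lie below it.
In a down-split, $a'$ has only one position, the positions of $a''$ lie below it, and all others lie above it.
The other two claims follow.

(d) Write $\delta=\delta_e$, and let $\delta^-\leq\delta/\Gamma$ and $s^-$ be the priority and the status of the upstream neighbour.
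Let the status of a slider $e$ with letter $b$ rise from $0$ to $1$.
The downstream neighbour has a larger priority, so its position alone decides on which side of the status kink we are.
Hence the outgoing link changes by $-\delta(R(b)+k^+\chi_e)$.
For $e=y$, the joining term changes by $-\delta(R(b)+2\chi_y)$.
An incoming copy changes by $-\delta(\Lambda(b)+4)-8\delta^-(s^--\frac12)$.
Any other incoming link changes by $-\delta(\Lambda(b)+\theta)$ with $\theta\in[0,4]$, and then $k^+=8$.
For a switch we use \eqref{eq:open} in the same way.
Up to $O(\gamma/\Gamma)$, the total change of $E$ is
\[
\begin{array}{ll}
\delta(1-2\chi_e)+O(\delta/\Gamma) & \text{for a switch, a first slider, or a slider $e\neq y$ after a copy,}\\
\delta(5-\theta-8\chi_e) & \text{for a slider after any other link,}\\
-2\delta\chi_y-8\delta^-(s^--\frac12) & \text{for } y \ .
\end{array}
\]
This proves the claim.
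\end{proof}

To allow for small errors in the embedding, we call a sequence of moves \emph{almost greedy} if the gain of each move is within $\gamma$ of the largest available gain.
We say that a split \emph{advances} when its slider moves from $a'$ to $a''$.

\begin{lemma}\label{lem:wave}
Let both cascades be consistent, and let the last pending split of one of them be ready and advance.
Then every almost greedy sequence next updates the later elements of this cascade, in downstream order, until the cascade is consistent and shows its next path.
Meanwhile at most one switch is incorrect.
\end{lemma}

\begin{proof}
Let $e$ be the first element that still has to change.
By Lemma~\ref{lem:local}(a)--(c), the elements before $e$ and those of the other cascade offer gains of only $O(\gamma\Gamma^n)$.
The switches after $e$ are still correct, and a slider $f$ after $e$ offers a gain of $O(\eps_f)$.
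If $e$ is a switch, then by (b) correcting it is better than all these moves by more than $\gamma$.

If $e$ is a slider, then its old letter is not a child of the new upstream letter, because no $W_t$ repeats a letter.
By (a) it offers a gain of at least $\eps_e$, so it moves next, and it moves to a child.
If there are two children, then the downstream neighbour still shows the old letter of $e$, which is neither of them.
So $e$ moves to the first child by (c).
\end{proof}

Let both cascades be consistent.
We call an element \emph{active} if it does not have its preferred status, or if it is the ready slider of a pending split.
By Lemma~\ref{lem:local}, every move of an inactive element loses more than $\gamma$.
The best move of an active element $e$ gains between $\delta_e/2$ and $10\delta_e$.
It is the advance if $e$ is ready and pending, and the change of status otherwise.
The only exception would be an active $y$ with $\chi_y=0$, which will not occur.
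Hence \emph{the active element of highest priority moves next}.

We say that the counter \emph{waits at $j$} if it is consistent, shows the path of $b_j$, and all its statuses are $0$.
All letters on this path are blocking, so all its pending splits are up-splits.
Therefore every signal other than $\chi_y$ is $0$, and no pending split is ready.

\begin{lemma}\label{lem:run}
Let the counter wait at $j_0$, and let the driver be consistent and show its first path.
Then every almost greedy sequence takes the driver through all its paths, and reaches a configuration in which the counter waits at $J$ and every move loses more than $\gamma$.
Until then, some move gains more than $2\gamma$, and at most one switch is incorrect.
\end{lemma}

\begin{proof}
Suppose the counter waits at $j$ and the driver is consistent.
The letters of the driver are free, so all its pending splits are ready, and the last one has the highest priority among them.

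\paragraph{Case 1:} $\chi_y=0$.
So $x$ shows a pause, or it shows $\lw$ and $N$ divides $j$.
No element of the counter is active.
If the driver has no pending split, then it shows its last path and no element is active at all.
Otherwise its last pending split advances.
By Lemma~\ref{lem:wave} the driver reaches its next path, while the counter still waits at $j$.

\paragraph{Case 2:} $\chi_y=1$.
First $y$ and then $y^-$ take status $1$.
From now on each of them keeps the other at status $1$.
Since $x$ shows a pulse, a fast split is pending.
It is the last pending split of the driver, and it now has the highest priority.
So the driver proceeds to its next path, on which $x$ shows a pause and no fast split is pending.
Now every element of the counter has priority over every active element of the driver.

Status $1$ spreads upstream in the counter, one element at a time, until the last pending split is ready.
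This split advances, and the counter reaches the path of the following $\#$.
On that path the first free letter is the letter $a'$ of a down-split.
Free letters are not split, so this is the last pending split.
It is ready, and no later element is active.
So it advances, and the counter reaches the path of $b_{j+1}$.

During this last update, $y^-$ moves while $y$ still shows the smallest letter $\#$.
By Lemma~\ref{lem:local}(d), $y^-$ takes status $0$, and then so does $y$.
Other elements may have taken status $1$.
As long as there is such an element, the last one has signal $0$ and is not a ready split, and no later element is active.
So it returns to status $0$ next.
In the end the counter waits at $j+1$.

\medskip
In both cases the driver has moved on by one letter, and $j$ has changed as this letter prescribes.
The last letter of the driver is a pause, so the sequence ends in Case~1 with $j=J$.
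\end{proof}

\section{Facility Location}\label{sec:fl}

\begin{proposition}\label{prop:fl}
Theorem~\ref{thm:main} holds for unweighted MUFL with uniform opening cost.
\end{proposition}

We first construct an instance with rational coordinates and small weights, and remove the weights afterwards.

\subsection{Embedding $E$ into the Line}

Let $\mu=C_0r^2$ for a large integer constant $C_0$, and set
\[ A=3 \ , \qquad B=\mu+10r \ , \qquad \lambda=4\mu+40r+2 \ . \]
Give the sliders \emph{base points} $0,16,32,\dots$, first those of the counter in downstream order, and then those of the driver in upstream order.
So $y$ and $x$ are adjacent.
The base point of a switch lies between those of its two sliders, at distance $12$ from the upstream one.
A position of an element is represented by the point at its base point plus its displacement.
These points form the \emph{zone} of the element.
For the driver, the whole construction is reflected, so its displacements point to the left.

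\paragraph{Links.}
For a kink of mass $M$ at $z$ between elements with base points $P<P'$, we place a client of weight $M$ at $(P+P'+z)/2$.
If the two centres have displacements $u$ and $v$, its distance to the nearer one is
\begin{equation}\label{eq:kink}
\frac{P'-P-z}{2}+v-(u+v-z)_+ \ .
\end{equation}
So the client contributes minus the kink, plus the linear term $Mv$ and a constant.
We do this for all links and for the joining term.

\paragraph{Rotations.}
Consider a rotation with base points $0$, $12$ and $16$.
We add to $G$ a kink just beyond the largest value of $u+v$, so that the total mass of $G$ becomes $10r$.
This does not change $E$.
We place the clients for the two kinks in \eqref{eq:open}, and a \emph{tuning client} of weight $1$ near $7$.
The zone of the switch gets weight $\mu$.
If it has two points, the upper one is heavier by $10r+1$.
Up to constants, these clients cost the following.
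\[
\begin{array}{c|c|l|l}
\text{near} & \text{weight} & \text{switch closed} & \text{switch open}\\ \hline
6 & 2 & -2u & 2t-2(u+t-z')_+\\
7 & 1 & -u & t\\
8 & 10r & 10rv-G(u+v) & 10rt\\
12 & \mu & \mu v & -(10r+1)t\\
14 & 2 & 2v & 2v-2(t+v-z'')_+
\end{array}
\]
After subtracting the linear term $-Au+(B+2)v$ from both column sums, we obtain $-G(u+v)$ and \eqref{eq:open}, up to constants.

If all small offsets were zero, opening the switch would save exactly $2+40r+4\mu=\lambda$.
The offsets change this by $O(\eps_1)$.
Moving the tuning client by $\xi$ changes the saving by $2\xi$.
So we can choose $\xi=O(\eps_1)$ such that the two constants agree once the opening cost $\lambda$ is added in the open case.

\paragraph{Sliders.}
Let $h_e$ be piecewise linear, with slope $\pi(b)$ between the two positions of a letter $b$, and slope $(\pi(b)+\pi(b^+))/2$ between the letters $b$ and $b^+$.
It satisfies \eqref{eq:h}, and its slopes are strictly increasing.
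Let $\ell_eu$ be the sum of the linear terms in the displacement $u$ of $e$ that were left over above.

Give each inner point of the zone half the increase of the slope of $h_e$ at this point as its weight.
Give the two outer points weights of at least $10\lambda$, with the difference for which the zone costs $h_e(u)-\ell_eu$ plus a constant.
A zone with a single point gets weight $10\lambda$.
All weights are multiples of $1/4$ and of size $O(1)$.

\subsection{Greedy Single-Swap Follows $E$}

\begin{definition}
A solution is \emph{reasonable} if it has exactly one centre in each slider zone, at most one in each switch zone, and no other centres.
\end{definition}

A reasonable solution $O$ represents a configuration.
With $\psi(O)=\phi_q(O)+\lambda\abs{O}$, where $q=1$ in this section, the construction gives
\begin{equation}\label{eq:psi}
\abs{\psi(O)-E(O)-\psi_0}\leq\gamma/4
\end{equation}
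for a constant $\psi_0$.
So far the left-hand side is even $0$.

We now replace each point of weight $w$ by $4w$ distinct points of weight $1/4$.
We put them so close to the old point that \eqref{eq:psi} remains true, and count them as part of the same zone and position.
Scaling all weights and all coordinates, and $\lambda$ accordingly, yields an unweighted instance with $O(n)$ distinct integer points of polynomial bit length.
We keep the old scale for the analysis.

We call the points outside the zones \emph{light}.
The light points between two consecutive sliders weigh at most a constant times $r^2$ in total, and this constant does not depend on $C_0$.
The next proof is written for both exponents $q$, since we use it again.

\begin{lemma}\label{lem:reasonable}
If $O$ is reasonable and its neighbour $O'$ is not, then $\psi(O')>\psi(O)$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, the values of $\psi$ on reasonable solutions differ by less than $1$.
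Suppose that opening a point $p$ in a reasonable solution makes it unreasonable.
If $p$ is a second centre in a zone, then $\phi_q$ drops by less than $1$.
If $p$ is light, it can only help the light points and the switch zone between the two adjacent sliders.
For large $C_0$, the light points save at most $\mu/4$.
The switch zone is at distance almost $1$ or more from $p$, so it saves at most $4^q\mu-\mu/2$.
As $\lambda\geq 4^q\mu$, opening $p$ raises $\psi$ by more than $1$ in both cases.

If $O'$ has a centre in every slider zone, then it arises in this way from a reasonable solution, and the claim follows.
Otherwise some slider zone is at distance more than $1/2$ from all centres, so its cost has risen from less than $1$ to at least $10\lambda/4$.
By the above and \eqref{eq:psi}, a new centre saves the other points at most $\lambda+1$.
The opening cost drops by at most $\lambda$.
So again $\psi(O')>\psi(O)$.
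\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fl}]
Given $F$, apply Lemmas~\ref{lem:pulse} and~\ref{lem:cascades}, and start in a reasonable solution that represents the initial configuration of Lemma~\ref{lem:run}.
By Lemma~\ref{lem:reasonable}, the solution stays reasonable.
Every move on configurations is realized by a neighbour.

There are two other kinds of reasonable neighbours.
The first kind represents the same configuration and gains at most $\gamma/2$.
The second kind closes one switch and opens another, and its gain in $E$ is the sum of the two separate gains.
At least one of the two switches was correct.
So by Lemma~\ref{lem:local}(b), this neighbour is worse than a single move by more than $\gamma$.

By \eqref{eq:psi} and Lemma~\ref{lem:run}, greedy single-swap therefore performs an almost greedy sequence until the counter waits at $J$ and the driver shows its last path.
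After that the configuration does not change.
The paths of $b_{J_0}$ and $b_{J_0-1}$ differ at some slider.
Take an interval that contains exactly the points representing the letter of the second path at this slider.
The final solution has a centre in this interval if and only if $F$ is true.

For the second claim, use a single cascade of free letters that applies $U\mapsto UZU$ a total of $m$ times, as in Lemma~\ref{lem:cascades}.
Treat it as a driver without fast splits, counter or joining term.
Its alphabets have at most $4$ letters, so the number of points is linear in $m$.
As in Case~1 of Lemma~\ref{lem:run}, the search visits all $2^{m+1}-1$ paths.
\end{proof}

\section{$K$-Median and $K$-Means}\label{sec:km}

\begin{proposition}\label{prop:km}
Theorem~\ref{thm:main} holds for unweighted $K$-Median and for weighted DKM.
\end{proposition}

We have to simulate the opening cost, and for DKM we have to embed $E$ with squared distances.

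\subsection{Fixing the Number of Centres}

Let $n_s$ be the number of switches.
We continue the sequence of slider base points by $n_s$ \emph{anchors} of weight $10\lambda$.
At distance $1$ to the right of each anchor we put a \emph{spare} point of weight $\lambda$.
In the definition of reasonable solutions, an anchor counts as a slider zone and a spare as a switch zone.
Opening a spare saves $\lambda$ for both exponents, so it does not change $\psi$.
Hence \eqref{eq:psi} and Lemma~\ref{lem:reasonable} remain valid, and for $q=1$ we can remove the weights as before.

Let $K$ be the number of sliders plus $2n_s$.
Among solutions of size $K$, minimizing $\phi_q$ is the same as minimizing $\psi$.
In a reasonable solution, the numbers of open switches and of open spares add up to $n_s$.
So there is an open spare whenever a switch is closed, and a closed spare whenever a switch is open.
Every move on configurations is thus realized by a swap.
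A swap between two spares leaves the configuration unchanged.
The proof of Proposition~\ref{prop:fl} now applies and gives the claim for $K$-Median.

\subsection{Embedding $E$ with Squared Distances}

Let $\beta=5r+10$, and set
\[ A=16 \ , \qquad B=8\mu+10r+3\beta \ , \qquad \lambda=16\mu+30r+4\beta+24 \ , \qquad h_e(u)=\frac{u^2}{2\eps_e} \ . \]
This $h_e$ satisfies \eqref{eq:h}.
We keep the base points, anchors and spares.
For $\xi=O(\eps_1)$ we have $(d+\xi)^2=d^2+2d\xi+O(\eps_1^2)$.
Over all points of weight $O(1)$, the error terms sum to $O(n\eps_1^2)<\gamma/4$, and we omit them below.

The client of a kink of mass $M$ now gets weight $M/(P'-P)$.
By \eqref{eq:kink}, it again contributes minus the kink, plus $Mv$ and a constant.
In a rotation, we spread the weight $\mu$ evenly over the switch zone and add a light point of weight $\beta/2$ at $13$.
The table becomes
\[
\begin{array}{c|c|l|l}
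\text{near} & \text{weight} & \text{switch closed} & \text{switch open}\\ \hline
6 & 1/6 & -2u & 2t-2(u+t-z')_+\\
7 & 1 & -14u & 10t\\
8 & 10r/16 & 10rv-G(u+v) & 5rt\\
12 & \mu & 8\mu v & 0\\
13 & \beta/2 & 3\beta v & -\beta t\\
14 & 1/2 & 2v & 2v-2(t+v-z'')_+
\end{array}
\]
Subtracting $-Au+(B+2)v$ again leaves $-G(u+v)$ and \eqref{eq:open}.
Without offsets, opening the switch saves $24+30r+16\mu+4\beta=\lambda$.
Moving the tuning client by $\xi$ changes the saving by $24\xi$, so we can match the constants as before.

In the zone of a slider $e$ with largest letter $b$, the position $(b,0)$ gets weight $1/(2\eps_e)\geq 10\lambda$, and all other positions get weight $1$.
The heavy point costs exactly $h_e(u)-\pi(b)u$ plus a constant.
It remains to add the term $(\pi(b)-\ell_e)u$.
We do so by a light point of weight $\abs{\pi(b)-\ell_e}/2$, at distance $1$ from the base point on the appropriate side.
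This weight is at most a constant times $r^2$, independently of $\mu$.
Indeed, $\mu$ enters $\pi(b)$ and $\ell_e$ only for the slider after a rotation, and there both contain the summand $B$.

Thus \eqref{eq:psi} and Lemma~\ref{lem:reasonable} hold for $q=2$.
After scaling coordinates and weights to integers, the proof of Proposition~\ref{prop:fl} applies once more.
This completes the proofs of Proposition~\ref{prop:km} and Theorem~\ref{thm:main}.

\section{Open Problems}

Our proof relies on the greedy rule, both to order the moves and to keep a slider from stopping at an intermediate letter.
We do not know whether some other pivot rule is polynomial on the line, or whether there are initial solutions from which every improving sequence is exponentially long.

For DKM we need one exponentially heavy point per slider, because squared distances are almost linear at small scales.
It remains open whether Theorem~\ref{thm:main} holds for unweighted DKM.
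Finally, our initial solution is part of the input, and it would be interesting to obtain the same result for the initialization that PAM uses.

\end{document}
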